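\documentclass[amsmath,amssymb]{revtex4}

\newcommand{\Q}{{\bf Q}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Volume Required by a Tug-of-War Decision Maker with Gaussian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The atomic switch-based decision maker (ASDM) of Kim et al.\ stores its experience in the height of a metal deposit and has constant regret. In their model this height grows without bound, although the conserved volume of metal is finite. We determine how much volume constant regret requires. We consider $T$ plays of two machines whose rewards are Gaussian, with common standard deviation $\sigma$, known midpoint, and gap $d\sigma$, where $d\le 1$ and $T\ge d^{-2}$. The device may follow any time-invariant rule, nonlinear or randomized. Suppose first that the stored height lies in $[-V,V]$ and receives an independent Gaussian fluctuation of size $\eta$ at each play. Then the least expected number of wrong plays is of order $d^{-2}+Te^{-\Theta(dV/\eta)}$. The lower bound is a counterpart of the Hellman--Cover theorem for a noisy analog memory, and it shows that the linear rule uses the least possible volume up to a constant factor. Suppose next that there is no fluctuation, but that the deposit consists of $n$ atoms. Then the least expected number of wrong plays is $d^{-2}e^{w^2/2}$ to within a factor $O((1+w)^3)$, where $w=(\sqrt{2\ln(d^2T)}-nd)_+$. Constant regret thus takes a volume of order $(\eta/d)\ln(d^2T)$ in the first case, and $(\sqrt{2\ln(d^2T)}+O(1))/d$ atoms in the second.
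\end{abstract}

\maketitle

\section{Introduction}

A physical object that learns must record what it has learned in its own body, and that body has a finite size. In an atomic switch~\cite{terabe}, the record is a small deposit of metal that grows or shrinks under a voltage. Kim, Tsuruoka, Hasegawa and Aono proposed that two such switches sharing a fixed volume of silver can act as a decision maker~\cite{asdm}. In this paper, we ask how large that volume must be, and whether a better response to the rewards could make it smaller.

The task is the multi-armed bandit problem (MAB) with two slot machines, $A$ and $B$. A player repeatedly chooses one of them without knowing which has the larger mean reward. The ``regret'' is the gap between the means multiplied by the expected number of plays of the worse machine. When the sum of the means is known, the atomic switch-based decision maker (ASDM) has a regret that stays bounded as the number of plays grows~\cite{asdm}.

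Bounded regret under prior information was studied by Lai and Robbins~\cite{lai}, by Bubeck et al.~\cite{bpr}, and, for a rule close to the ASDM, by Tamatsukuri and Takahashi~\cite{rs}. For Gaussian rewards of equal variance, the ASDM without fluctuations is the myopic rule that Feldman proved optimal~\cite{feldman}. Its regret therefore cannot be improved. All of these rules, however, assume an unbounded and exact memory.

The MAB with limited memory goes back to Robbins~\cite{robbins}. Hellman and Cover found the least long-run error of a time-invariant machine with finitely many states, both for hypothesis testing~\cite{hc} and for two slot machines~\cite{ch}. Their lower bound depends on the extreme likelihood ratios and is zero for Gaussian data. Finite samples were treated by Flower and Hellman for coins~\cite{fh}, and by Cover, Freedman and Hellman, who found that the error of two states on $T$ Gaussian samples decays exponentially in $\sqrt{\ln T}$~\cite{cfh}. See~\cite{survey} for a survey and~\cite{mp} for a recent adversarial extension. For analog signals, Polyanskiy and Wu studied the loss of information along a chain of constrained Gaussian channels that receives no fresh data~\cite{pw}. To our knowledge, the literature contains neither a bound of Hellman--Cover type for a noisy analog memory, nor the number of states at which the Gaussian regret becomes bounded. We obtain both.

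\section{Model}

The ASDM implements ``tug-of-war (TOW)'' dynamics~\cite{tow}, in which one deposit gains whatever the other loses. Let the rewards be independent and Gaussian with variance $\sigma^2$. Their means are $\mu_A=K_0\pm\Delta/2$ and $\mu_B=K_0\mp\Delta/2$ under the two hypotheses $H_\pm$. We put $d=\Delta/\sigma$. One machine is played at each time $t=0,\dots,T-1$. From its reward $R_t$ we form
\begin{equation}
Y_t=\begin{cases}(R_t-K_0)/\sigma & \text{if $A$ is played},\\ (K_0-R_t)/\sigma & \text{if $B$ is played}.\end{cases}
\end{equation}
Under $H_\pm$, the variable $Y_t$ has the law $N(\pm d/2,1)$, independently of the past and of the machine chosen. Let $W$ be the larger, over the two hypotheses, of the expected number of plays of the worse machine. The worst-case regret is $\Delta W$.

In~\cite{asdm}, the displacement of the deposit is $\sigma(Y_0+\dots+Y_{t-1})$ plus a fluctuation, and its sign selects the machine. The analysis there, which leaves out the fluctuation, gives $W\le 1/2+4/d^2$. This displacement grows linearly with time. Bounding it would not be a restriction in itself, because an exactly stored real number can be compressed into any interval. The volume matters once the resolution is also limited. We consider the two limits that are natural for an atomic switch.

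\subsection{Fluctuating body}

The displacement lies in $[-V,V]$, and $[x]$ denotes the point of this interval nearest to $x$. The device sets the displacement to $Z_t$, and a fluctuation moves it to $X_t$:
\begin{equation}
X_t=[Z_t+\eta\,\xi_t],\qquad Z_{t+1}=f(X_t,Y_t,U_t)\in[-V,V].\label{eq:body}
\end{equation}
Here, the $\xi_t$ are independent $N(0,1)$ variables, and the $U_t$ are independent uniform random numbers. The machine played at time $t$ is a function of $(X_t,U_t)$. That function and $f$ are arbitrary measurable maps, and $Z_0\in[-V,V]$ has an arbitrary law. They may be tuned to $T$ and to all the parameters, but they depend neither on $t$ nor on the hypothesis.

In~\cite{asdm}, the fluctuation affects only the reading of an exactly stored sum. In Eq.~(\ref{eq:body}), the height is the only record, so the fluctuation affects the record itself. We write $W_{\rm fl}$ for the infimum of $W$ over all such devices.

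\subsection{Finite number of atoms}

In the second model there is no fluctuation, and $n$ atoms are divided between the two electrodes. The state $X_t$ has $n+1$ possible values, and
\begin{equation}
X_{t+1}=f(X_t,Y_t,U_t).
\end{equation}
The rules and the initial law are arbitrary in the same sense as before. In particular, any number of atoms may move in one step. We write $W_{\rm at}$ for the infimum of $W$ over these devices.

\section{Results}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $x_+=\max(x,0)$.

\medskip\noindent{\bf Theorem 1.} {\it Let $0<d\le1$, $T\ge d^{-2}$ and $V,\eta>0$. Then
\begin{equation}
c\left(d^{-2}+Te^{-CdV/\eta}\right)\le W_{\rm fl}\le C\left(d^{-2}+Te^{-dV/(2\eta)}\right).
\end{equation}
The upper bound holds for the linear TOW rule $f=[X_t+\eta Y_t]$. Moreover, under one of the two hypotheses, any device of the form (\ref{eq:body}) has a long-run fraction of wrong plays of at least $1/(1+e^{Cd(1+V/\eta)})$.}

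\medskip\noindent{\bf Theorem 2.} {\it Let $0<d\le1$, $T\ge d^{-2}$ and $n\ge0$, and put $w=(\sqrt{2\ln(d^2T)}-nd)_+$. Then
\begin{equation}
c\,e^{w^2/2}\le d^2\,W_{\rm at}\le C(1+w)^3e^{w^2/2}.
\end{equation}
The upper bound holds for a rule that moves at most one atom per play.}

\medskip
Suppose that we require $W\le L/d^2$, where $L$ is a sufficiently large constant. This is the order achieved by the unbounded ASDM. As $d^2T\to\infty$, the theorems show that the least resources are
\begin{equation}
V=\Theta\!\left(\frac{\eta}{d}\ln(d^2T)\right),\qquad n=\frac{\sqrt{2\ln(d^2T)}+O(1)}{d},
\end{equation}
with implied constants that depend only on $L$. For a fixed gap, the number of atoms is thus determined up to an additive constant.

\section{Theoretical Analyses of the Finite-Volume ASDM}

We choose the unit of length so that $\eta=1$. We write $\varphi$ for the standard normal density and $\Q$ for its upper tail.

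\subsection{Solvability of the MAB}

We first prove the two upper bounds. By symmetry, it is enough to bound the expected time that the device spends at nonpositive displacements under $H_+$.

\medskip\noindent{\it Fluctuating body.}
Take $Z_0=0$ and $Z_{t+1}=[X_t+Y_t]$, and play $A$ when $X_t>0$. The body receives the increments $\xi_0,Y_0,\xi_1,\dots,Y_{t-1},\xi_t$ and is clipped after each. The lower wall only pushes it upward. Hence $X_t\le0$ implies one of two events. If the body has not reached $V$, the sum of all the increments is at most $0$. If it has, the sum of the increments since its last visit to $V$ is at most $-V$.

The full sum has the law $N(td/2,2t+1)$, so the first event has probability at most $e^{-td^2/24}$. For the second, let $\Sigma_k$ be the sum of the last $k$ increments. We have $E(e^{-d\xi/2})=e^{d^2/8}$ and $E(e^{-dY/2})=e^{-d^2/8}$. The denominator of the martingale $e^{-d\Sigma_k/2}/E(e^{-d\Sigma_k/2})$ is therefore at most $e^{d^2/8}$. By the maximal inequality, the second event has probability at most $e^{d^2/8-dV/2}$. Summing over $t$, we obtain
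\begin{equation}
W\le 1+24\,d^{-2}+e^{1/8}\,Te^{-dV/2},
\end{equation}
which is the upper bound of Theorem 1.

\medskip\noindent{\it Finite number of atoms.}
The case $n=0$ follows from $W\le T$, so let $n\ge1$. We use a counter with sticky ends, as in~\cite{hc}, but give it a dead zone that widens with the displacement. Put $b=\sqrt{w^2+25}$ and $h_k=b+kd$, and define
\begin{equation}
\zeta_0=b,\qquad \Q(\zeta_{k+1})=(h_{k+2}/h_k)^2\,\Q(\zeta_k+d).\label{eq:zeta}
\end{equation}
We claim that this sequence is well defined and that
\begin{equation}
\zeta_k\ge h_k-\sum_{j<k}\frac{8d}{h_j^2}\ge h_k-\frac{10}{b}.\label{eq:zetalow}
\end{equation}
The second inequality holds because the sum is at most $8d/b^2+8/b$ and $b\ge5$. Assume the first for $k$, and let $x=\zeta_k+d-8d/h_k^2$. Then $x\ge h_{k+1}-10/b\ge h_k/2$. Since $-(\ln\Q)'(y)\ge y$, we have
\[
\Q(x)\ge e^{4d/h_k}\,\Q(\zeta_k+d)\ge(h_{k+2}/h_k)^2\,\Q(\zeta_k+d).
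\]
Thus $\zeta_{k+1}$ exists and is at least $x$, which proves the claim.

Set $\tau_k=\zeta_k+d/2>0$. The state $i\in\{-n,-n+2,\dots,n\}$ is the excess of atoms on electrode $A$, and $A$ is played when $i>0$. The moves are as follows.
\begin{enumerate}
\item From $i>0$, move to $i+2$ if $Y>\tau_i$, and to $i-2$ if $Y<-\tau_{i-1}$.
\item From $i<0$, use the mirror image of this rule. From $0$, move to $\pm2$ if $\pm Y>\tau_0$.
\item At $\pm n$, omit the outward move, and carry out a prescribed inward move only with probability $d$.
\end{enumerate}
The device starts at $o\in\{0,1\}$, the parity of $n$. To cover both hypotheses, we analyze both starting points $\pm o$ under $H_+$.

Under $H_+$, we have $P(Y>\tau_k)=\Q(\zeta_k)$ and $P(Y<-\tau_k)=\Q(\zeta_k+d)$. The chain is reversible. Let $\pi_i$ be its weights, and let $\gamma_k=\pi_{k-1}P(k-1\to k+1)$ be its conductances, normalized by $\gamma_{1-o}=\Q(b)$. Detailed balance and Eq.~(\ref{eq:zeta}) give
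\begin{equation}
\gamma_k=\Q(b)\,\frac{h_k^2}{h_{1-o}^2}\quad(k\ge0),\qquad \pi_{-i}=\frac{h_o^2}{h_i^2}\quad(0\le i<n),\qquad \pi_{-n}=\frac{h_o^2}{d\,h_n^2},
\end{equation}
where $i$ has the parity of $n$ and $k$ has the other parity. For $h\in\{h_0,h_1\}$, we have $\sum_{j\ge0}h^2/(h+2jd)^2\le1+h/(2d)\le b/d$. Therefore,
\begin{equation}
\sum_{i\le0}\pi_i\le\frac{2b}{d},\qquad \sum_{k\ge0}\frac1{\gamma_k}\le\frac{b}{d\,\Q(b)}.
\end{equation}
Since $b-10/b\ge w$, Eq.~(\ref{eq:zetalow}) gives $\zeta_{n-1}+d\ge w+nd\ge\sqrt{2\ln(d^2T)}$. Hence
\begin{equation}
\pi_n=\frac{\gamma_{n-1}}{d\,\Q(\zeta_{n-1}+d)}\ge \Q(b)\,d\,T.
\end{equation}

For a birth-and-death chain started at $i_0$, the expected time spent at $i$ before reaching $n$ is $\pi_i\sum_{k>\max(i,i_0)}1/\gamma_k$. This is the standard resistance formula~\cite{lp}. For the chain started at $n$, reversibility bounds the probability of being at $i$ at any given time by $\pi_i/\pi_n$. Adding the periods before and after the first visit to $n$, we obtain
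\begin{equation}
W\le\frac{2b}{d}\left(\frac{b}{d\,\Q(b)}+\frac{T}{\pi_n}\right)\le\frac{4b^2}{d^2\,\Q(b)}.
\end{equation}
Because $\Q(b)\ge\varphi(b)/(2b)$ and $b^2=w^2+25$, the upper bound of Theorem 2 follows.

\subsection{Origin of the volume limit}

A Gaussian reward can carry arbitrarily strong evidence, and a nonlinear device can wait for such rewards. A fluctuating device, however, needs room in which to preserve its state while it waits. The following statement expresses this cost. Related bounds for finite kinetic schemes, in terms of numbers of states, appear in~\cite{owen}.

\medskip\noindent{\bf Proposition.} {\it Drive a device (\ref{eq:body}), with $\eta=1$, by independent inputs $Y_t\sim N(\theta,1)$. Then $X_t$ has a unique stationary law $\pi_\theta$, to which its law converges in total variation. For any measurable $a:[-V,V]\to[0,1]$, the mean $\alpha(\theta)=\int a\,d\pi_\theta$ is differentiable, and
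\begin{equation}
|\alpha'(\theta)|\le C_0(1+V)\,\alpha(\theta)\bigl(1-\alpha(\theta)\bigr),
\end{equation}
where $C_0$ is an absolute constant.}

\medskip\noindent{\it Step 1: a formula for the response.}
Let ${\sf P}_\theta$ be the transition kernel of $X_t$. From any state, the next state is $V$ with probability at least $\Q(2V)$. This gives uniqueness and uniform geometric convergence. Fix $\theta$, and write $\alpha=\alpha(\theta)$. The function $g=\sum_{t\ge0}({\sf P}_\theta^t a-\alpha)$ satisfies $|g|\le1/\Q(2V)$ and $g-{\sf P}_\theta g=a-\alpha$. We therefore have the usual perturbation identity~\cite{schweitzer}
\begin{equation}
\alpha(\theta')-\alpha(\theta)=\int({\sf P}_{\theta'}-{\sf P}_\theta)g\;d\pi_{\theta'}.\label{eq:pert}
\end{equation}
Applied to all $a$, it shows that $\pi_{\theta'}\to\pi_\theta$ in total variation as $\theta'\to\theta$.

Extend $g$ to the real line by $g(x)=g([x])$, and put $u(z)=E\,g(z+\xi)$. Consider one stationary step $Z$, $X=[Z+\xi]$, $Z'=f(X,Y,U)$, so that $Z'$ has the same law as $Z$. The variable $S=Y-\theta$ is $N(0,1)$ and is independent of $(Z,X)$. We have ${\sf P}_{\theta'}g(x)=\int E\,u(f(x,y,U))\,\varphi(y-\theta')\,dy$, which is differentiable in $\theta'$ uniformly in $x$. Thus Eq.~(\ref{eq:pert}) gives
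\begin{equation}
\alpha'(\theta)=E\bigl(S\,u(Z')\bigr).\label{eq:resp}
\end{equation}

\medskip\noindent{\it Step 2: a bound at every level.}
Put $G=u(Z')+a(X)-\alpha$. Then $E(G\mid Z,X)=g(X)$ and $E(G\mid Z)=u(Z)$. Write $E_z$ for expectation given $Z=z$, and define
\begin{equation}
F(z)=E_z|G-u(z)|,\qquad \ell_v(z)=E_z|G-v|-|u(z)-v|\ge0 .
\end{equation}
The quantity $\ell_v$ is a discrete local time at the level $v$, as in Tanaka's formula. Since $u(Z')$ and $u(Z)$ have the same law, every real $v$ satisfies
\begin{equation}
E\,\ell_v(Z)\le E|a(X)-\alpha|\le2\alpha(1-\alpha)=:J.\label{eq:budget}
\end{equation}
We shall use two immediate consequences of the definitions:
\begin{align}
F(z)&\le\ell_v(z)+2|u(z)-v|,\label{eq:F1}\\
2E_z\dist(G,[v_-,v_+])&=\ell_{v_-}(z)+\ell_{v_+}(z)\qquad\text{if }v_-\le u(z)\le v_+.\label{eq:F2}
\end{align}

\medskip\noindent{\it Step 3: the effect of the fluctuation.}
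Let $\xi'$ be an independent copy of $\xi$, and put
\begin{equation}
\omega(z)=E|g(z+\xi)-g(z+\xi')|.
\end{equation}
If $g$ is constant almost everywhere, then $\alpha'(\theta)=0$. Otherwise $\omega$ is smooth and positive, and we put $\Omega=\ln\omega$. Jensen's inequality and the triangle inequality give
\begin{equation}
E|g(z+\xi)-u(z)|\le\omega(z)\le2F(z).\label{eq:F3}
\end{equation}

The function $e^{z^2}\omega(z)$ is the Laplace transform of a positive measure, so it is log-convex. Moreover,
\begin{equation}
\omega'(z)=E\bigl((\xi+\xi')\,|g(z+\xi)-g(z+\xi')|\bigr).\label{eq:omegad}
\end{equation}
The second factor depends only on $[z+\xi]$ and $[z+\xi']$. For $|z|\le V$, the conditional mean of $\xi$ given $[z+\xi]$ is at most $2V+1$ in absolute value. Hence, on $[-V,V]$,
\begin{equation}
\Omega''\ge-2,\qquad|\Omega'|\le4V+2.\label{eq:semi}
\end{equation}

If $|z-z'|\le1$, the function $\min\{\varphi(x-z),\varphi(x-z')\}$ has integral greater than $1/2$. We integrate $|u(z)-u(z')|\le|g(x)-u(z)|+|g(x)-u(z')|$ against it and use Eq.~(\ref{eq:F3}), obtaining
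\begin{equation}
|u(z)-u(z')|\le2\bigl(\omega(z)+\omega(z')\bigr).\label{eq:F4}
\end{equation}
Consequently, for any interval $I$, the length of the interval $u(I)$ satisfies
\begin{equation}
|u(I)|\le4(1+|I|)\sup_I\omega.\label{eq:osc}
\end{equation}

\medskip\noindent{\it Step 4: division into blocks.}
Let $\psi(z)=\Omega'(z)+3z$. By Eq.~(\ref{eq:semi}), $\psi'\ge1$, and $\psi$ increases by at most $14V+4$ on $[-V,V]$. An interval on which $\psi$ increases by $\lambda$ has length at most $\lambda$, and any two values of $\Omega'$ on it differ by at most $2\lambda$.

We divide $[-V,V]$ into blocks $I_i$ from left to right. When a block begins at $z$, we put $s_i=\max(|\Omega'(z)|,128)$. The block ends when $\psi$ has increased by $s_i/512$, or at $V$. Then
\begin{equation}
\sum_is_i\le C(1+V),\qquad|I_i|\le\frac{s_i}{512},\qquad|\Omega'|\le2s_i\ \text{ on }I_i.\label{eq:blocks}
\end{equation}
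If $s_i>128$, then $\Omega'$ has a constant sign on $I_i$, and $|\Omega'|\ge s_i/2$ there. We claim that every block, however long, satisfies
\begin{equation}
E\bigl(F(Z);\,Z\in I_i\bigr)\le CJ.\label{eq:block}
\end{equation}

Call an interval $I$ flat if $|I|\le1$ and $\max_I\omega\le e^{64}\min_I\omega$. By Eq.~(\ref{eq:osc}), we can choose $C$ levels so that each $u(z)$ with $z\in I$ is within $\min_I\omega/8$ of one of them, say $v$. By Eq.~(\ref{eq:F3}), this distance is at most $F(z)/4$. Then Eq.~(\ref{eq:F1}) gives $F(z)\le2\ell_v(z)$, and Eq.~(\ref{eq:budget}) gives $E(F(Z);Z\in I)\le CJ$. This covers the blocks with $s_i=128$.

Now let $I=[z_0,z_1]$ be a block with $s=s_i>128$. By symmetry, we may assume that $s/2\le\Omega'\le2s$ on $I$. The initial part $I^0$, on which $\omega\le2\omega(z_0)$, is flat. For any $z\in I$, we apply Eq.~(\ref{eq:F4}) in unit steps from $z$ down to $z_0$, the last step possibly being shorter. This gives
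\begin{equation}
|u(z)-u(z_0)|\le4\omega(z)\sum_{j\ge0}e^{-js/2}\le8\omega(z).\label{eq:steep}
\end{equation}
Write $u(I)=[v_-,v_+]$. It follows that $v_+-v_-\le16\omega(z_1)\le16e^{s^2/256}\omega(z)$.

Let $\tilde g$ be $g$ truncated to $[v_-,v_+]$, and define $\tilde\omega$ from $\tilde g$ as $\omega$ was defined from $g$. Then $\tilde\omega\le\omega$. We apply Eq.~(\ref{eq:omegad}) to $\tilde g$ and use $E(\xi+\xi'-s/8)_+\le e^{-s^2/256}$. On $I$, this gives
\begin{equation}
\tilde\omega'\le\frac s8\,\tilde\omega+(v_+-v_-)e^{-s^2/256}\le\Bigl(\frac s8+16\Bigr)\omega\le\frac s4\,\omega\le\frac12\,\omega'.
\end{equation}
We integrate from $z_0$. For $z\in I\setminus I^0$, we obtain
\begin{equation}
\frac{\omega(z)}4\le\frac{\omega(z)-\omega(z_0)}2\le\omega(z)-\tilde\omega(z)\le2E\dist\bigl(g(z+\xi),[v_-,v_+]\bigr)\le\ell_{v_-}(z)+\ell_{v_+}(z).
\end{equation}
The last step uses Jensen's inequality and Eq.~(\ref{eq:F2}). Together with Eqs.~(\ref{eq:F1}) and (\ref{eq:steep}), this shows that
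\[
F\le\ell_{u(z_0)}+64\,(\ell_{v_-}+\ell_{v_+})\qquad\text{on }I\setminus I^0 .
\]
Now Eq.~(\ref{eq:budget}) proves Eq.~(\ref{eq:block}). Summing over the blocks, we also have
\begin{equation}
E\,\omega(Z)\le2E\,F(Z)\le C(1+V)J.\label{eq:total}
\end{equation}

\medskip\noindent{\it Step 5: the contribution of large rewards.}
We estimate $\Phi(h)=E(|G-u(Z)|;\,|S|>h)$ for $h\ge1$. Let $N_h$ be the number of blocks with $s_i>h$. By Eq.~(\ref{eq:block}), these blocks contribute at most $CJN_h$.

The other blocks form at most $N_h+1$ intervals. By Eq.~(\ref{eq:blocks}), the integral of $1+|\Omega'|$ over them is at most $\sum_{s_i\le h}s_i^2$. We can thus cut them into at most $N_h+1+4h^{-2}\sum_{s_i\le h}s_i^2$ pieces, on each of which that integral is at most $h^2/4$. If $Z$ lies in such a piece $I$, Eq.~(\ref{eq:osc}) gives
\begin{equation}
|G-u(Z)|\le\dist(G,u(I))+5h^2e^{h^2/4}\omega(Z).
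\end{equation}
By Eqs.~(\ref{eq:budget}) and (\ref{eq:F2}), the first term contributes at most $J$ for each piece. For the second, $S$ is independent of $Z$, and $P(|S|>h)\le e^{-h^2/2}$. Hence
\begin{equation}
\Phi(h)\le CJ\Bigl(1+\sum_i\min\bigl(1,s_i^2/h^2\bigr)\Bigr)+5h^2e^{-h^2/4}E\,\omega(Z).
\end{equation}
For $h<1$, we use $\Phi(h)\le E\,F(Z)$. Note that $\int_0^\infty\min(1,s_i^2/h^2)\,dh=2s_i$. With $h_*=5(1+V)$, Eqs.~(\ref{eq:blocks}) and (\ref{eq:total}) therefore give
\begin{equation}
\int_0^{h_*}\Phi(h)\,dh\le C(1+V)J.\label{eq:layer}
\end{equation}

Finally, $S$ is symmetric and independent of $(Z,X)$, so Eq.~(\ref{eq:resp}) can be written as
\begin{equation}
\alpha'(\theta)=E\bigl(S(G-u(Z));\,|S|\le h_*\bigr)+E\bigl(S(u(Z')-u(Z));\,|S|>h_*\bigr).
\end{equation}
In absolute value, the first term is at most the integral in Eq.~(\ref{eq:layer}). By Eqs.~(\ref{eq:semi}) and (\ref{eq:osc}), the second is at most
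\[
e^{-h_*^2/2}\cdot4(1+2V)\,e^{2V(4V+2)}\min_{[-V,V]}\omega\le C\,E\,\omega(Z).
\]
By Eq.~(\ref{eq:total}), we conclude that $|\alpha'(\theta)|\le C(1+V)J$. This proves the Proposition.

\subsection{Performance characteristics}

We now prove the two lower bounds. At time $t$, a device has seen $t$ inputs, so the sum of its two error probabilities is at least $2\Q(d\sqrt t/2)$. At least $d^{-2}$ of the times $t<T$ satisfy $t\le d^{-2}$. In both models, therefore,
\begin{equation}
W\ge\Q(1/2)\,d^{-2}>0.3\,d^{-2}.\label{eq:base}
\end{equation}

\medskip\noindent{\it Fluctuating body.}
Let $a(x)$ be the probability of playing $A$ at displacement $x$. By the Proposition, either $\alpha$ is identically $0$ or $1$, or $\ln(\alpha/(1-\alpha))$ is Lipschitz with constant $C_0(1+V)$. In either case,
\begin{equation}
\max\{1-\alpha(d/2),\ \alpha(-d/2)\}\ge\beta:=\frac1{1+e^{C_0d(1+V)/2}}.\label{eq:long}
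\end{equation}
This is the long-run statement of Theorem 1.

For a finite horizon, we modify the device so that, after each play, it restarts from a fresh copy of $Z_0$ with probability $\rho$. The modified device also has the form (\ref{eq:body}). Its stationary law is the mixture of the laws of the original $X_t$ with weights $\rho(1-\rho)^t$. Thus Eq.~(\ref{eq:long}) gives $\beta\le\rho W+(1-\rho)^T$. We take $\rho=\min\{1,T^{-1}\ln(2/\beta)\}$, so that $(1-\rho)^T\le\beta/2$. Then
\begin{equation}
W\ge\frac{T\beta}{2\ln(2/\beta)}\ge\frac{T\beta^2}4\ge\frac T{16}\,e^{-C_0d(1+V)}.
\end{equation}
Together with Eq.~(\ref{eq:base}) and $d\le1$, this completes the proof of Theorem 1.

\medskip\noindent{\it Finite number of atoms.}
Following Hellman and Cover~\cite{hc}, we assign a likelihood ratio to each state. They bound the gaps between these ratios by the extreme likelihood ratios of the input, which are infinite here. We use the finiteness of the horizon instead.

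Put $r=2W$ and $\Lambda=\ln(T/(3r))$. If $\Lambda\le0$, then $W\ge T/6$, and the bound follows from $e^{w^2/2}\le d^2T$. We assume that $\Lambda>0$, so that $T\ge2$ by Eq.~(\ref{eq:base}).

Let $p^t_j$ and $q^t_j$ be the expected numbers of visits to state $j$ before time $t$, under $H_+$ and $H_-$, respectively. Each visit to $j$ uses the same choice rule, and each choice is wrong under one hypothesis. Hence $\sum_j\min(p^t_j,q^t_j)\le r$ for $t\le T$. For real $y$, define
\begin{equation}
M_t(y)=\sum_j\min\bigl(e^{-y/2}p^t_j,\ e^{y/2}q^t_j\bigr).
\end{equation}
This is nondecreasing in $t$, and $M_T(y)\le e^{|y|/2}r$.

Let $\nu$ be the initial law, and let ${\sf P}_\pm$ be the transition matrices. Time invariance gives $p^{t+1}=\nu+p^t{\sf P}_+$ and $q^{t+1}=\nu+q^t{\sf P}_-$. The minimum of two sums is at least the sum of the termwise minima. Therefore,
\begin{equation}
M_{t+1}(y)\ge e^{-|y|/2}+\sum_j\int\min\bigl(e^{-y/2}p^t_j\,\varphi(z-d/2),\ e^{y/2}q^t_j\,\varphi(z+d/2)\bigr)\,dz.\label{eq:dp}
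\end{equation}
The two input laws are equivalent, so $p^t_j$ and $q^t_j$ vanish together, and we discard such states. For the others, we put $x_j=\ln(p^t_j/q^t_j)$ and $m_j=\min(p^t_j,q^t_j)$. Let $\kappa=|x_j-y|$. The $j$th integral in Eq.~(\ref{eq:dp}) is smaller than the $j$th term of $M_t(y)$ by $\sqrt{p^t_jq^t_j}=m_je^{|x_j|/2}$ times
\begin{align}
\int\bigl(e^{-\kappa/2}\varphi(z-d/2)-e^{\kappa/2}\varphi(z+d/2)\bigr)_+dz
&=\int_0^\infty\varphi(\kappa/d+z)\,e^{-d^2/8}\bigl(e^{zd/2}-e^{-zd/2}\bigr)dz\nonumber\\
&\le e^{-\kappa^2/(2d^2)}\bigl(1-2\Q(d/2)\bigr)\le d\,\varphi(\kappa/d).
\end{align}
Using also the monotonicity of $M_t$, we obtain
\begin{equation}
M_{t+1}(y)-M_t(y)\ge e^{-|y|/2}\bigl(1-\Gamma_t(y)\bigr)_+,\qquad
\Gamma_t(y)=d\sum_jm_j\,e^{(|x_j|+|y|)/2}\,\varphi\Bigl(\frac{x_j-y}d\Bigr).
\end{equation}

There are at least $T/3$ integers $t$ with $T/2\le t<T$. The average of $(1-\Gamma_t(y))_+$ over them is thus at most $e^{|y|-\Lambda}$. We can therefore fix one such $t$ for which
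\begin{equation}
\int_{-\Lambda}^{\Lambda}\bigl(1-\Gamma_t(y)\bigr)_+\,dy\le2.\label{eq:cover}
\end{equation}
We also have $\sum_jp^t_j=\sum_jq^t_j=t\ge e^\Lambda r$ and $\sum_jm_j\le r$. Hence $\max_jx_j\ge\Lambda$ and $\min_jx_j\le-\Lambda$.

Equation~(\ref{eq:cover}) says that at most $n+1$ peaks nearly cover $[-\Lambda,\Lambda]$. We count them in a coordinate in which they have equal widths. For this proof, define $b>0$ by $e^{b^2/2}=15d^2r$. Then $b\ge2$ by Eq.~(\ref{eq:base}). Put
\begin{equation}
h(y)=\sqrt{b^2+2|y|},\qquad v(y)=\int_0^y\frac{dy'}{h(y')},
\end{equation}
so that $h=b+|v|$. Let $D=|v(y)-v(x_j)|$. Let $D_0=d$ if $y$ and $x_j$ have the same sign, and $D_0=d+1/b$ otherwise, with zero counted as positive. We call $y\in[-\Lambda,\Lambda]$ near if $D\le D_0$ for some $j$, and far otherwise.

The points $v(x_j)$ leave at most $n$ gaps, and together these gaps contain $v([-\Lambda,\Lambda])$. In each gap, the points within $d$ of an end have length at most $2d$. The enlargement of $D_0$ adds at most $1/b$ on each side of zero. The near set therefore has $v$-length at most $2nd+2/b$.

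For a far point and a state $j$, write $D=D_0+\varepsilon$ with $\varepsilon>0$. Write also $|y-x_j|=\bar hD$, where $\bar h\ge b$ is the average of $h$ with respect to $v$ between the two points. The $j$th term of $\Gamma_t(y)$ equals
\begin{equation}
\frac{d\,m_j}{\sqrt{2\pi}}\,e^{-b^2/2+\chi},\qquad \chi=\frac{h(x_j)^2+h(y)^2}4-\frac{\bar h^2D^2}{2d^2}.
\end{equation}
If the signs agree, the two values of $h$ are $\bar h\pm D/2$, so
\[
\chi=\frac{D^2}8-\frac{\bar h^2}2\Bigl(\frac{2\varepsilon}d+\frac{\varepsilon^2}{d^2}\Bigr)\le\frac14-\frac{b^2\varepsilon}d .
\]
If the signs differ, both values of $h$ are at most $\bar h+D/2$, because $h$ is $1$-Lipschitz in $v$. In this case,
\[
\frac{\bar hD}d-\bar h-\frac D2\ge1+\frac{b\varepsilon}d-\frac34-\frac\varepsilon2\ge\frac{b\varepsilon}{2d},
\qquad\text{so}\qquad
\chi\le\frac12\Bigl(\bar h+\frac D2\Bigr)^2-\frac{\bar h^2D^2}{2d^2}\le-\frac{b^2\varepsilon}{2d}.
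\]
In both cases, the term is at most $d\,m_je^{-b^2/2}e^{-b^2\varepsilon/(2d)}$. For a fixed $j$, each value of $\varepsilon$ occurs at no more than three points $v$. Thus
\begin{equation}
\int_{\rm far}\Gamma_t\,dv\le\frac{6d^2r\,e^{-b^2/2}}{b^2}\le\frac1b.
\end{equation}

On the far set, we use $1\le\Gamma_t+(1-\Gamma_t)_+$, Eq.~(\ref{eq:cover}) and $dv\le dy/b$. Its $v$-length is then at most $3/b$. Adding the near set, we obtain
\begin{equation}
2\bigl(h(\Lambda)-b\bigr)\le2nd+\frac5b.
\end{equation}
Since $h(\Lambda)^2=2\ln(5d^2T)$, this implies $w\le b+3/b$. Consequently,
\begin{equation}
e^{w^2/2}\le e^5e^{b^2/2}=30e^5\,d^2W,
\end{equation}
which completes the proof of Theorem 2.

\section{Conclusion and Discussion}

For two Gaussian machines with $d\le1$, we have found what the constant regret of the ASDM costs in volume. When Gaussian fluctuations act on the stored height, no time-invariant device of finite volume keeps its regret bounded forever. The volume must grow in proportion to $\ln T$, and no nonlinear response improves on the linear one by more than a constant factor. The linear response, adopted in~\cite{asdm} for simplicity, is justified in this sense. When the only limit is the number of atoms, a widening dead zone reduces the requirement to $(\sqrt{2\ln(d^2T)}+O(1))/d$ atoms, and no rule can do with fewer.

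Two quantitative gaps remain. Theorem 1 does not determine the constant in the exponent, and the constant in our lower bound is very large. Theorem 2 leaves a factor $(1+w)^3$, which does not affect the threshold for constant regret.

Both lower bounds use time invariance. An external clock is known to increase the power of a finite memory~\cite{cover}, and Theorem 1 does not cover externally driven devices. A periodic drive, such as the alternating fluctuation simulated in~\cite{asdm}, falls under the lower bound of Theorem 2 if its phase is counted as part of the state.

\end{document}
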